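# THE VECTOR MAXIMIZATION PROBLEM: GENERIC STABILITY AND THE STRUCTURE OF THE EFFICIENT FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Arrow–Barankin–Blackwell theorem states that the properly efficient points of a compact convex set are dense in its efficient frontier. We replace density by a structure theorem. It applies to every problem with finitely many concave criteria on a convex set whose set of attainable or dominated outcomes is closed. No differentiability, rank condition or constraint qualification is assumed. Outside a relatively closed, nowhere dense singular set, the frontier is a Lipschitz manifold of properly efficient points with locally uniform trade-off bounds. Its local dimension is given by a combinatorial formula. Every compact subset of the singular set has smaller topological dimension than the frontier, and so does the whole singular set when the frontier is closed. Moreover, every point at which the frontier is locally Euclidean is properly efficient. Examples show that topological dimension cannot be replaced by Hausdorff dimension, and that under a second-order ordering cone most efficient points can be improper.

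## 1. INTRODUCTION

Proper efficiency, as defined by Geoffrion [9], excludes the efficient solutions at which trade-offs are unbounded. In a concave problem, the solutions that remain are exactly those that maximize a positively weighted sum of the criteria. Benson and Morin [3] characterized them by the stability of $p$ scalar problems, each of which maximizes one criterion subject to lower bounds on the others. They proposed testing stability by a constraint qualification. Their second example shows the limits of this test: Slater's condition fails along the entire efficient set, and yet only the two endpoints of that set are improper.

Two questions arise from this example. Must the improper points always form a small part of the frontier, even when Slater's condition fails everywhere? Must they always lie at its edge, whatever its dimension? We answer both affirmatively, assuming only concavity and a standard closedness condition.

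The best general result on the first question known to us is the theorem of Arrow, Barankin and Blackwell [2] that the proper points are dense. It has been extended to many spaces and cones (see [6]), but density does not prevent the improper points from being dense as well. Che, Kim, Kojima and Ryan [5] characterize each efficient point by a finite sequence of weighted sums. Peleg [19] and Luc [15] proved that the frontier is contractible.

Manifold structure has been obtained under stronger hypotheses. Lovison and Pecci [14] stratify the Pareto sets of a dense class of smooth problems. Hamada et al. [10] show that a smooth, strongly convex problem satisfying a rank condition has a simplex as its frontier. On the second question, Ward [20] and Gebken, Peitz and Dellnitz [8] show, under their respective assumptions, that boundary points of the efficient or critical set come from subproblems with fewer criteria. Our question concerns the other direction, namely whether a point away from the boundary must have strictly positive weights.

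Our method is to record, at each efficient point, which sets of criteria can be improved simultaneously. In §3 we show that local constancy of this record serves as a constraint qualification, somewhat as constant rank does for Janin [13], and that it determines the local structure of the frontier. In §4 we prove that locally Euclidean points are proper, and we bound the dimension of the set where local constancy fails. Examples are given in §5 and a summary in §6.

## 2. THE EFFICIENT FRONTIER: DEFINITIONS AND PRELIMINARIES

Let $f_j$, $j\in J=\{1,\dots,p\}$, be real concave functions on a convex set $X\subseteq\mathbb R^n$, and consider

$$\text{VMAX: } f(x)=[f_1(x),\dots,f_p(x)]\quad\text{subject to } x\in X. \tag{P}$$

Vector inequalities, including strict ones, are componentwise. We write $\|\cdot\|$ for the maximum norm, $e_k$ for the $k$th unit vector, $e=(1,\dots,1)$, and $u^+$ for the componentwise positive part of $u$. Put

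$$K=f(X)-\mathbb R^p_+,\qquad K(a)=\{z\in K\mid z\ge a\}.$$

The set $K$ is convex, and $a\in\operatorname{int}K$ if and only if $w>a$ for some $w\in K$.

**DEFINITION 1.** The *efficient frontier* is $E=\{y\in K\mid K(y)=\{y\}\}$. A point $y\in E$ is *properly efficient with bound* $M>0$ if, whenever $z\in K$ and $z_k>y_k$, there is a $j$ with $z_k-y_k\le M(y_j-z_j)$. It is *improper* if there is no such $M$.

A solution $x$ is efficient, or properly efficient in the sense of [9], exactly when $f(x)$ has the corresponding property. We assume throughout that

$$K\text{ is closed and }E\ne\emptyset. \tag{H}$$

This holds if $X$ is nonempty and compact and the criteria are upper semicontinuous. It also holds if $f(X)$ is a closed convex set with an efficient point.

By [3, Theorem 1], a point $y\in E$ is properly efficient if and only if each of the problems

$$\max f_k(x)\quad\text{subject to } f_j(x)\ge y_j\ (j\ne k),\quad x\in X \tag{$P_{y,k}$}$$

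is *stable*. This means that perturbing the right-hand sides raises the optimal value by at most a constant times the size of the perturbation.

The facts in the first proposition are of a familiar kind (compare [19]).

**PROPOSITION 1.** (1) Each $K(a)$ is compact, and it meets $E$ if $a\in K$.

(2) If $y\in E$, every neighborhood of $y$ in $\mathbb R^p$ contains $K(y-\delta e)$ for some $\delta>0$.

(3) There is a continuous map $\rho:E\cup\operatorname{int}K\to E$ with $\rho(a)\ge a$. In particular, $\rho$ is the identity on $E$.

**PROOF.** (1) If $K(a)$ were unbounded, $K$ would have a nonzero, nonnegative recession direction, and $E$ would be empty. A maximizer of $\sum_j z_j$ on $K(a)$ is efficient.

(2) These compact sets decrease to $\{y\}$ as $\delta\downarrow0$.

(3) Let $\rho(a)$ be the unique minimizer of $\sum_j\exp(-z_j)$ on $K(a)$. It is efficient, and continuity at points of $E$ follows from (2).

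Now let $a^i\to a\in\operatorname{int}K$. The points $\rho(a^i)$ are bounded, and any cluster point $z$ lies in $K(a)$. Choose $w\in K$ with $w>a$. For fixed $t\in(0,1)$, the point $(1-t)\rho(a)+tw$ lies in $K(a^i)$ for large $i$, so its objective value is at least that of $z$. Letting $t\downarrow0$ gives $z=\rho(a)$. ∎

**DEFINITION 2.** A set $A\subseteq J$ is *improvable* at $y\in K$ if some $z\in K$ has $z_j>y_j$ for all $j\in A$. The family of improvable sets, which includes $\emptyset$, is denoted by $\mathcal I(y)$. A *conflict* at $y$ is a minimal set that is not improvable at $y$.

The simplicial complex $\mathcal I(y)$ is a continuous analogue of the Koszul complexes of a monomial ideal [17].

**DEFINITION 3.** A point $y\in E$ is *regular* if $\mathcal I(z)=\mathcal I(y)$ for all $z\in E$ near $y$. The set of regular points is $R$, and $E\setminus R$ is the *singular set*.

**PROPOSITION 2.** $R$ is open and dense in $E$.

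**PROOF.** Openness is clear. Improvability is defined by strict inequalities, so $\mathcal I(z)\supseteq\mathcal I(y)$ for $z$ near $y$. Hence, in any nonempty open subset of $E$, a point at which $\mathcal I$ has the largest cardinality is regular. ∎

For nonempty $A\subseteq J$ and $a\in\mathbb R^p$, define

$$g_A(a)=\sup_{z\in K}\ \min_{j\in A}\,(z_j-a_j).$$

Then $g_A\ge0$ on $K$, and $A$ is improvable at $y$ exactly when $g_A(y)>0$. If $g_A$ is finite at one point, it is finite everywhere. In that case it is concave, nonincreasing and 1-Lipschitz, depends only on the coordinates in $A$, and satisfies $g_A(a+te)=g_A(a)-t$.

In particular, $g_J$ vanishes on $E$, and $g_J(a)=\max\{t\mid a+te\in K\}$. This is the scalarization of Pascoletti and Serafini [18]. Put

$$\beta(a)=a+g_J(a)e\in K.$$

**PROPOSITION 3.** If $z\in K$ and $z\ge\beta(a)$, then $\{j\mid z_j=\beta_j(a)\}$ contains a conflict at $z$.

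**PROOF.** If this set were improvable, a short step from $z$ toward an improving point would give $w\in K$ with $w>\beta(a)$. This contradicts the maximality of $g_J(a)$. ∎

## 3. STABILITY AND STRUCTURE AT REGULAR POINTS

For $k\in A\subseteq J$, let

$$v_{A,k}(a)=\sup\{z_k\mid z\in K,\ z_j\ge a_j\ \text{for all } j\in A\setminus\{k\}\}.$$

This is the optimal value of $(P_{a,k})$ when only the constraints indexed by $A$ are retained. If $A$ is a conflict at $y$, the retained constraints of $(P_{y,k})$ satisfy Slater's condition, because $A\setminus\{k\}$ is improvable. The first lemma draws the consequences.

**LEMMA 1.** Let $A$ be a conflict at $y\in E$. There are $c>0$ and an open neighborhood $N$ of $y$ in $\mathbb R^p$ such that the following hold for all $a\in N$ and $k\in A$.

(1) If $u_j\ge0$ for $j\in A$, then $g_A(a+u)\le g_A(a)-c\sum_{j\in A}u_j$.

(2) If $g_A(a)=0$, $z\in K$ and $z_k>a_k$, then $z_k-a_k\le(a_j-z_j)/c$ for some $j\in A$.

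(3) $g_A(a)=0$ if and only if $a_k=v_{A,k}(a)$. The function $v_{A,k}$ is finite, concave and Lipschitz on $N$.

**PROOF.** For each $k\in A$, choose $w^k\in K$ with $w^k_j>y_j$ for $j\in A\setminus\{k\}$. Let $-\lambda$ be a supergradient of $g_A$ at $a$, so that

$$g_A(z)\le g_A(a)-\lambda\cdot(z-a)\quad\text{for all } z. \tag{1}$$

By the properties of $g_A$, the vector $\lambda$ is nonnegative, vanishes outside $A$, and has sum 1.

When $a=y$, inequality (1) gives $\lambda\cdot(w^k-y)\le0$, which forces $\lambda_k>0$. The superdifferential has a closed graph and its values lie in a fixed compact set. There are therefore $c>0$ and an open ball $N$ about $y$ such that $\lambda_k\ge c$ for every $k\in A$ and every supergradient at every $a\in N$. This proves part (1).

Under the hypotheses of part (2), inequality (1) gives $\lambda\cdot(z-a)\le0$. Thus

$$0<c(z_k-a_k)\le\sum_{j\in A\setminus\{k\}}\lambda_j(a_j-z_j)\le\max_{j\in A}(a_j-z_j).$$

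For part (3), shrink $N$ so that $w^k_j>a_j$ for $a\in N$ and $j\in A\setminus\{k\}$. Taking convex combinations with $w^k$ shows that, on $N$,

$$g_A(a)>0\iff a_k<v_{A,k}(a).$$

Since $g_A$ is continuous and strictly decreasing in $a_k$ there, while $v_{A,k}$ does not depend on $a_k$, the asserted equivalence follows. Finally, $v_{A,k}$ is concave, is at least $w^k_k$ on $N$, and equals $y_k$ at $y$. It is therefore finite and Lipschitz on a smaller ball. ∎

By Lemma 1(2), an efficient point is proper whenever its conflicts cover $J$. We next show that they do so at every regular point.

In the next two lemmas, $y$ is a fixed regular point, $\mathcal C$ is its family of conflicts, and $c$ is a constant that serves in Lemma 1 for every $A\in\mathcal C$. We use the following consequence of Proposition 1(2) and regularity:

> If $b$ is sufficiently near $y$ and $z\in E$ satisfies $z\ge b$, then $\mathcal C$ is the family of conflicts at $z$. In particular, $g_A(z)=0$ for all $A\in\mathcal C$.

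**LEMMA 2.** The members of $\mathcal C$ cover $J$. For all $a\in\mathbb R^p$ sufficiently near $y$,

$$a\in K\iff g_A(a)\ge0\ \text{ for all }A\in\mathcal C, \tag{2}$$

$$a\in E\iff g_A(a)=0\ \text{ for all }A\in\mathcal C. \tag{3}$$

**PROOF.** Both forward implications are immediate.

Suppose $a\notin K$, so that $g_J(a)<0$. The point $b=\beta(a)$ satisfies $\|b-y\|\le2\|a-y\|$. Choose $z\in E$ with $z\ge b$. By Proposition 3, $z$ and $b$ agree on some $A\in\mathcal C$. Hence

$$g_A(a)=g_A(b)+g_J(a)=g_A(z)+g_J(a)<0.$$

This proves (2).

If some $k$ belonged to no member of $\mathcal C$, then (2) would give $y+te_k\in K$ for small $t>0$, contrary to efficiency. Thus $\mathcal C$ covers $J$.

Finally, suppose $g_A(a)=0$ for all $A\in\mathcal C$. Then $a\in K$ by (2). If $z\in K(a)$, Lemma 1(1) and $g_A(z)\ge0$ show that $z$ agrees with $a$ on every $A\in\mathcal C$. So $z=a$, and $a\in E$. ∎

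System (3) may have many more than $p$ equations. We reduce it to a triangular one.

**DEFINITION 4.** The *rank* $r(y)$ is the greatest length of a sequence of conflicts $A_1,\dots,A_r$ at $y$ in which no term is contained in the union of the preceding terms.

Fix such a sequence of length $r=r(y)$. Put $F_0=\emptyset$ and $F_i=A_1\cup\dots\cup A_i$, and choose $k_i\in F_i\setminus F_{i-1}$. By Lemma 2 and maximality, $F_r=J$.

**LEMMA 3.** For $a$ sufficiently near $y$, we have $a\in E$ if and only if $g_{A_i}(a)=0$ for $i=1,\dots,r$.

**PROOF.** (a) We first establish a lifting property. Let $F\subseteq J$, let $b$ be near $y$, and suppose $g_A(b)\ge0$ for all $A\in\mathcal C$ contained in $F$. We claim that some $z\in E$, with conflict family $\mathcal C$, satisfies $z_j\ge b_j$ for $j\in F$.

Put $\delta=\|b-y\|$, and obtain $b'$ from $b$ by subtracting $\delta/c$ from each coordinate outside $F$. If $A\in\mathcal C$ is contained in $F$, then $g_A(b')=g_A(b)\ge0$. Otherwise, Lemma 1(1) and the Lipschitz property give $g_A(b')\ge g_A(b)+\delta\ge0$. By (2), $b'\in K$, and any efficient $z\ge b'$ has the required properties.

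(b) Let $\mathcal C_i$ consist of the members of $\mathcal C$ contained in $F_i$ but not in $F_{i-1}$. Every $A\in\mathcal C_i$ contains $F_i\setminus F_{i-1}$. Otherwise, inserting $A$ just before $A_i$ would lengthen the sequence.

(c) Suppose that $g_{A_i}(a)=0$ for all $i$. We show by induction on $i$ that $g_A(a)=0$ for every $A\in\mathcal C$ contained in $F_i$. There is nothing to prove for $i=0$.

Assume the assertion for $i-1$. Each member of $\mathcal C_i$ contains $k_i$. By Lemma 1(1) and continuity, there is a $t$ with $|t|\le\|a-y\|/c$ such that $b=a+te_{k_i}$ satisfies

$$\min_{A\in\mathcal C_i}g_A(b)=0.$$

Let $A^*$ attain the minimum. Since $k_i\notin F_{i-1}$, we also have $g_A(b)=0$ for the conflicts contained in $F_{i-1}$. Apply (a) with $F=F_i$ to obtain $z$.

For each of the conflicts $A_1,\dots,A_{i-1},A^*$, the corresponding function vanishes at both $b$ and $z$. Lemma 1(1) shows that $z$ and $b$ agree on these sets, and by (b) these sets cover $F_i$. Consequently

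$$g_A(b)=g_A(z)=0\quad\text{for every }A\in\mathcal C\text{ contained in }F_i.$$

In particular $g_{A_i}(b)=0=g_{A_i}(a)$, and strict monotonicity gives $t=0$. Thus $b=a$, which completes the induction. Since $F_r=J$, the lemma follows from (3). ∎

We can now state the first main result.

**THEOREM 1.** Assume that the criteria are concave on the convex set $X$ and that (H) holds. Then $R$ is open and dense in $E$, and each $y\in R$ has the following properties.

(1) All points of $E$ near $y$ are properly efficient with a common bound $M$.

(2) Each problem $(P_{y,k})$ is stable. After deletion of suitable constraints, it satisfies Slater's condition and has the same optimal value.

(3) Near $y$, the frontier is the graph of a Lipschitz map defined on an open set in the space of

$$d(y)=p-r(y)$$

of the criteria. Each component of this map is locally a difference of concave functions.

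In particular, the improper points are nowhere dense in $E$.

**PROOF.** Openness and density are Proposition 2. Part (1) follows from Lemma 2 and Lemma 1(2), with $M=1/c$.

Stability then follows from [3, Theorem 1]. For the rest of (2), retain the constraints indexed by a conflict $A$ containing $k$, and use $v_{A,k}(y)=y_k$.

By Lemma 3 and Lemma 1(3), the frontier near $y$ is the solution set of

$$a_{k_i}=v_{A_i,k_i}(a),\qquad i=1,\dots,r. \tag{4}$$

Put $B=J\setminus\{k_1,\dots,k_r\}$. The right side of the $i$th equation depends only on coordinates in $B\cup\{k_1,\dots,k_{i-1}\}$. Successive substitution thus expresses $a_{k_1},\dots,a_{k_r}$ as Lipschitz functions of the coordinates in $B$, which vary freely near their values at $y$. These functions are compositions of finite concave functions. By Hartman's composition theorem [11], they are locally differences of concave functions. ∎

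The dimension $d(y)$ is locally constant on $R$, but it can differ between components of $R$.

## 4. TOPOLOGICAL CONDITIONS FOR PROPER EFFICIENCY

Proper efficiency is a statement about rates of change. Nevertheless, the topology of the frontier alone can guarantee it, at singular as well as regular points.

**THEOREM 2.** Under the hypotheses of Theorem 1, suppose that $y$ has an open neighborhood in $E$ homeomorphic to $\mathbb R^d$ for some $d\ge0$. Then the conflicts at $y$ cover $J$, and $y$ is properly efficient.

**PROOF.** Suppose that $k$ lies in no conflict at $y$. For $t>0$ and $z\in E$, put $b=\beta(z+te_k)$. Since $z+te_k\notin K$, we have $-t\le g_J(z+te_k)<0$. Hence $b\ge z-te$, and $b_j<z_j$ for $j\ne k$.

If $b\le y$, Proposition 3 gives a conflict $A$ at $y$ on which $b$ and $y$ agree. As $k\notin A$, we would have $z_j>y_j$ for all $j\in A$, which is impossible. Therefore

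$$\eta=\tfrac12\min\{t,\ \max_j(b_j-y_j)\}>0.$$

Define $h_t(z)=\rho(b-\eta e)$. The map $h_t:E\to E$ is continuous. It omits $y$, because some coordinate of $h_t(z)$ exceeds that of $y$.

Moreover, $h_t(z)\ge z-2te$. By Proposition 1(2), $h_{t_i}(z^i)\to z$ whenever $z^i\to z$ in $E$ and $t_i\to0$. Thus $h_t$ tends to the identity uniformly on compact subsets of $E$.

Identify the given neighborhood with $\mathbb R^d$, with $y$ as the origin, and let $D$ be the closed unit ball. For small $t$, the map $z\mapsto z-h_t(z)$ is defined in these coordinates and sends $D$ into $D$. At a Brouwer fixed point we have $h_t(z)=y$, a contradiction. So the conflicts cover $J$, and Lemma 1(2) applies. ∎

We turn to the size of the singular set. Below, $\dim$ denotes covering dimension, with $\dim\emptyset=-1$. We use the *sum theorem* [12]: a separable metric space that is a countable union of closed sets of dimension at most $d$ has dimension at most $d$.

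We also use Čech cohomology with integer coefficients. For $V$ open in a compact set $Z\subset\mathbb R^p$, the cohomology with compact supports is $H^q_c(V)=H^q(Z,Z\setminus V)$. The following facts are standard [4], [7].

- **(D1)** (Alexandroff's theorem.) If $Z\neq\emptyset$, then $\dim Z$ is the largest $q$ such that $H^q_c(V)\ne0$ for some open $V\subseteq Z$.
- **(D2)** Suppose $\dim Z\le d$. For closed $T\subseteq Z$, the restriction $H^d_c(V)\to H^d_c(V\cap T)$ is onto. If $V$ is a union of open sets $V_i$, the images of the groups $H^d_c(V_i)$ generate $H^d_c(V)$.
- **(D3)** (Künneth theorem.) The cross product $H^d_c(V)\otimes H^d_c(V)\to H^{2d}_c(V\times V)$ is injective.

Fact (D2) follows from (D1), the exact sequence of a closed subspace, the Mayer–Vietoris sequence, and passage to direct limits.

The next lemma is an analogue of the Menger–Urysohn theorem that a $d$-dimensional subset of $\mathbb R^d$ has an interior point [12]. Part (c) of its proof adapts the classical use of a cohomology class supported on the diagonal of a manifold.

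**LEMMA 4.** Let $U$ be open in $E$, and suppose all its compact subsets have dimension at most $d$, where $d\geq 0$. Let $T\subseteq U$ be compact, with $\dim T=d$, and suppose $\mathcal I$ is constant on $T$. Then $T$ is a neighborhood in $E$ of one of its points. In particular, $T$ meets $R$.

**PROOF.** By Proposition 1(2) and the sum theorem, we may replace $T$ by a compact subset of the same dimension for which there is a vector $a$ with

$$z>a\ \text{ for all }z\in T,\qquad E\cap K(a)\subseteq U.$$

Let $S$ be the common value of $\mathcal I$ on $T$, and put

$$C=\{u\in\mathbb R^p_+\mid \{j\mid u_j>0\}\in S\},\qquad C_\varepsilon=\{u\in C\mid\|u\|\ge\varepsilon\}.$$

By the definition of $S$,

$$(b-z)^+\in C\quad\text{for all }b\in K,\ z\in T. \tag{5}$$

If $b\in E$, this vector vanishes only when $b=z$.

The set $C$ is a finite union of closed polyhedral cones. It is a contractible polyhedron, and hence a retract of $\mathbb R^p$. The groups $H^d(C,C_\varepsilon)$, $\varepsilon>0$, are finitely generated and are identified with one another by inclusion. Call this group $G$.

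A continuous map $\varphi:T\to C$ whose zeros lie in an open set $V\subseteq T$ sends $T\setminus V$ into some $C_\varepsilon$. It therefore induces a homomorphism $\varphi^*:G\to H^d_c(V)$. This homomorphism is compatible with enlargement of $V$, is unchanged by homotopies whose zeros stay in $V$, and vanishes if $\varphi$ has no zero. The same remarks apply to maps $T\times T\to C\times C$. By (5), we may define maps $T\to C$ by

$$\psi_y(z)=(z-y)^+\quad(y\in T),\qquad \varphi_b(z)=(b-z)^+\quad(b\in K).$$

(a) *Let $V$ be open in $T$ and let $y\in V$. There is an open set $V_y$ of $T$, with $y\in V_y\subseteq V$, such that the image of $H^d_c(V_y)$ in $H^d_c(V)$ is contained in $\psi_y^*(G)$.*

For each nonempty $A\in S$, choose $w^A\in\operatorname{int}K$ with $w^A>a$ and $w^A_j>y_j$ for $j\in A$. To obtain such a point, move an improving point close to $y$ along their segment and subtract a small multiple of $e$. Set $w^\emptyset=y$ and

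$$\sigma(u)=\int_0^1 w^{\{j\,\mid\,u_j>t\}}\,dt,\qquad u\in C.$$

The map $\sigma$ is continuous, $\sigma(0)=y$, and $\sigma(u)>a$. If $u\ne0$, then $\sigma(u)\in\operatorname{int}K$ and

$$\sigma_j(u)>y_j\quad\text{whenever }u_j=\|u\|, \tag{6}$$

because such a $j$ belongs to every nonempty set that occurs in the integral.

Put $\chi=\rho\circ\sigma$. Choose $\varepsilon\in(0,1]$ with $\psi_y(T\setminus V)\subseteq C_\varepsilon$. Truncating the coordinates of $u$ at 1 does not change $\sigma(u)$, so $\chi(C)$ and $\chi(C_\varepsilon)$ are compact. By (6), $y\notin\chi(C_\varepsilon)$.

Now define

$$\Theta(z,s)=\rho\big((1-s)z+s\,\sigma(\psi_y(z))\big),\qquad z\in T,\ 0\le s\le1.$$

The argument of $\rho$ lies in $E$ if $s=0$ or $z=y$, and in $\operatorname{int}K$ otherwise. Thus $\Theta$ is a homotopy from the inclusion of $T$ to $\chi\circ\psi_y$. If $z\ne y$, choose $j$ maximizing $z_j-y_j$. Then $z_j>y_j$, and (6) gives $\Theta_j(z,s)>y_j$. So $\Theta(z,s)\ne y$ for $z\ne y$.

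Let

$$Z=\Theta(T\times[0,1])\cup\chi(C),\qquad Z'=\Theta((T\setminus V)\times[0,1])\cup\chi(C_\varepsilon).$$

These sets are compact, $y\notin Z'$, and $T\subseteq Z\subseteq E\cap K(a)\subseteq U$. In particular, $\dim Z\le d$.

Take $V_y=T\setminus Z'$. By (D2), each class in $H^d_c(V_y)$ is the restriction of some $\gamma\in H^d(Z,Z')$. The inclusion and $\chi\circ\psi_y$ are homotopic as maps $(T,T\setminus V)\to(Z,Z')$. The image of the class in $H^d_c(V)$ is therefore $\psi_y^*\chi^*\gamma$. This proves (a).

(b) *There are $y\in T$, an open neighborhood $W$ of $y$ in $T$, and $\alpha\in G$ such that $\xi=\psi_y^*\alpha\in H^d_c(W)$ satisfies $\xi\times\xi\ne0$.*

By (D1), choose $V$ with $H^d_c(V)\ne0$. The sets $V_y$ cover $V$. By (D2) and (a), the subgroup $\Gamma=\psi_y^*(G)$ of $H^d_c(V)$ is nonzero for some $y\in V$. Since $\Gamma$ is finitely generated, it maps onto $\mathbb Z/q$ for some prime $q$. Choose $\alpha\in G$ whose image in $\mathbb Z/q$ is 1, and put $W=V_y$.

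By (a), we obtain a homomorphism $H^d_c(W)\to\Gamma\to\mathbb Z/q$, and it sends $\xi$ to 1. Hence $\xi\otimes\xi\ne0$, and (D3) gives $\xi\times\xi\ne0$.

(c) *The class $\varphi_y^*\alpha\in H^d_c(W)$ is nonzero.*

By (5), the following are maps of $T\times T$ into $C\times C$:

$$\begin{aligned}
\Phi_0(z,z')&=\big((z-y)^+,\ (z'-y)^+\big),\\
\Phi_1(z,z')&=\big((z-y)^+,\ (z'-z)^+\big),\\
\Phi_2(z,z')&=\big((z'-y)^+,\ (z'-z)^+\big),\\
\Phi_3(z,z')&=\big((z'-y)^+,\ (y-z)^+\big).
\end{aligned}$$

Each vanishes only at $(y,y)$. Two consecutive maps share one component, and their other components agree wherever the shared one vanishes. Join these other components by a straight-line homotopy, followed by a retraction of $\mathbb R^p$ onto $C$. This creates no new zeros. Consequently, in $H^{2d}_c(W\times W)$,

$$0\ne\xi\times\xi=\Phi_0^*(\alpha\times\alpha)=\Phi_3^*(\alpha\times\alpha)=\pm(\varphi_y^*\alpha)\times\xi.$$

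This proves (c).

(d) Let $y'\in E$, and put $b^s=(1-s)y+sy'\in K$ for $0\le s\le1$. The zero set of $\varphi_{b^s}$ is $T\cap K(b^s)$. If $y'$ is sufficiently near $y$, Proposition 1(2) places all these sets in $W$. Then $\varphi_{y'}^*\alpha=\varphi_y^*\alpha\ne0$, so $\varphi_{y'}$ has a zero $z\in T$. This means $z\ge y'$, and efficiency gives $y'=z\in T$. Thus $T$ is a neighborhood of $y$ in $E$. ∎

**THEOREM 3.** Under the hypotheses of Theorem 1, let $U$ be a nonempty open subset of $E$, and put

$$d(U)=\max\{p-r(y)\mid y\in U\cap R\}.$$

Then every compact subset of $U\setminus R$ has dimension at most $d(U)-1$. If $E$ is closed, then

$$\dim U=d(U),\qquad \dim(U\setminus R)\le\dim U-1.$$

In particular, when $E$ is closed, the closure of the set of improper points has strictly smaller dimension than $E$.

**PROOF.** Let $d$ be the largest dimension of a compact subset of $U$, and let $Z\subseteq U$ be any compact set of that dimension.

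For each family $S$, the condition $\mathcal I(z)\supseteq S$ is open and the condition $\mathcal I(z)\subseteq S$ is closed. Hence $\{z\in Z\mid\mathcal I(z)=S\}$ is locally closed, and so is a countable union of compact sets. By the sum theorem, $Z$ contains a compact set of dimension $d$ on which $\mathcal I$ is constant. By Lemma 4, $Z$ meets $R$. Therefore every compact subset of $U\setminus R$ has dimension at most $d-1$.

In particular, $\dim(Z\setminus R)\le d-1$. By Theorem 1, $Z\cap R$ is a countable union of compact sets of dimension at most $d(U)$. The sum theorem now gives $d\le d(U)$. The reverse inequality follows from Theorem 1(3).

If $E$ is closed, both $U$ and $U\setminus R$ are countable unions of compact sets, and the sum theorem gives the displayed assertions. Finally, $E\setminus R$ is then a closed set containing all improper points. ∎

Under strict concavity these results carry over to the set $X_E$ of efficient solutions.

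**COROLLARY 1.** Let $X$ be nonempty, compact and convex. Suppose the criteria are continuous and concave, and at least one is strictly concave. Then the improperly efficient solutions are nowhere dense in $X_E$, and every solution at which $X_E$ is locally Euclidean is properly efficient. If all criteria are strictly concave, the closure of the set of improperly efficient solutions has dimension at most $\dim X_E-1$.

**PROOF.** Two distinct solutions with the same efficient outcome would be dominated by their midpoint. Thus each point of $E$ has exactly one preimage in $X$. By compactness of $X$, the map $f:X_E\to E$ is then a homeomorphism, and Theorems 1 and 2 apply.

If all criteria are strictly concave, a dominated solution can be improved in every criterion by passing to a midpoint. Nearby solutions are then dominated too. So $X_E$ and $E$ are compact, and Theorem 3 applies. ∎

## 5. EXAMPLES

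### Example 1

The second example of Benson and Morin [3] is

$$\text{VMAX: }[-(x-1)^2,\,-x^2,\,-x^3]\quad\text{subject to }x\ge0,$$

with $X_E=[0,1]$. For $0<x<1$, the conflicts are $\{1,2\}$ and $\{1,3\}$. These points are regular, with $r=2$ and $d=1$. Slater's condition fails for $(P_{y,2})$ and $(P_{y,3})$, but in each case it holds once a redundant constraint is deleted.

At $x=1$ the only conflict is $\{1\}$, and at $x=0$ the conflicts are $\{2\}$ and $\{3\}$. These two points form the singular set. Theorem 2 gives the proper efficiency of all other efficient points without any computation of multipliers.

The converse of Theorem 2 is false. In a linear problem, even the boundary points of the frontier are proper [3, Corollary 1].

### Example 2

The improper points can have larger Hausdorff dimension than the proper ones. Let $p\ge6$, let $X$ be the Euclidean unit disc, and put

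$$f_1(x)=x_1,\qquad f_2(x)=x_2,\qquad f_3(x)=\sqrt{1-x_1^2-x_2^2}.$$

Let $(\gamma_4,\dots,\gamma_p)$ be a continuous map of the unit circle into $[0,1]^{p-3}$ that sends the arc $L$ in the first quadrant onto the whole cube. For $j\ge4$, put

$$f_j(x)=\max\{t\mid(x,t)\in\operatorname{conv}(\operatorname{graph}\gamma_j)\}.$$

These functions are concave and upper semicontinuous, take values in $[0,1]$, and agree with $\gamma_j$ on the circle. Thus (H) holds.

Every $x\in L$ is efficient, since no other point of $X$ is at least as good in both $f_1$ and $f_2$. No point of the circle is properly efficient: moving from $x$ to $(1-t)x$, where $0<t<1$, raises $f_3$ by at least $\sqrt t$ and lowers each other criterion by at most $t$.

The proper points therefore lie in the image of the open disc, on which $f$ is locally Lipschitz. They have Hausdorff dimension at most 2. The improper points project onto $[0,1]^{p-3}$, so they have Hausdorff dimension at least $p-3$.

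### Example 3

Our theorems extend to a compact convex set ordered by a pointed polyhedral cone: take as criteria the linear forms that define the cone. The density theorem holds for every closed, pointed convex cone in finite dimensions [6, Theorem 2.1]. We show that nowhere density of the improper points fails for the second-order cone. Here a point is called proper if it maximizes a linear functional that is strictly positive on the nonzero elements of the cone.

The construction uses the coding of a tree by a continuous function [1]. It was suggested by the trees that arise in Mess's study of convex domains in Minkowski space [16].

Order the polynomials of degree at most 2 by the cone of those nonnegative on $\mathbb R$. This cone is linearly isomorphic to the second-order cone in $\mathbb R^3$. Let $\tau:\mathbb R\to\mathbb R$ be continuous, zero outside $(0,1)$, and positive and nowhere monotone on $(0,1)$. Takagi's function, extended by zero, is an example.

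For $0\le s<\tau(\theta)$, let $(a,b)$ be the component of $\{\tau>s\}$ containing $\theta$. Put

$$q_{\theta,s}(x)=(x-a)(b-x),\qquad y_\theta=\int_0^{\tau(\theta)}q_{\theta,s}\,ds.$$

If $m$ is the minimum of $\tau$ between $\theta$ and $\theta'$, then

$$y_\theta-y_{\theta'}=\int_m^{\tau(\theta)}q_{\theta,s}\,ds-\int_m^{\tau(\theta')}q_{\theta',s}\,ds. \tag{7}$$

Hence $\theta\mapsto y_\theta$ is continuous. The set $D=\{y_\theta\mid0\le\theta\le1\}$ and its convex hull $Y$ are compact.

For $s>m$, the first integrand in (7) is positive at $x=\theta$ and the second is negative there. Thus $y_\theta$ is the unique maximizer on $Y$ of evaluation at $\theta$. Every point of $D$ is therefore efficient.

Let $\lambda$ be a strictly positive functional, normalized by $\lambda(1)=1$. With $\mu=\lambda(x)$ and $\nu=\lambda((x-\mu)^2)>0$, we have

$$\lambda(q_{\theta,s})=(\mu-a)(b-\mu)-\nu. \tag{8}$$

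This is negative unless $\mu\in(a,b)$, in which case $q_{\theta,s}=q_{\mu,s}$. Also, $\lambda(q_{\mu,s})$ is strictly decreasing in $s$. Let $s^*$ be the supremum of the $s$ for which it is positive, with $s^*=0$ if there are none. If $m$ now denotes the minimum of $\tau$ between $\theta$ and $\mu$, then

$$\lambda(y_\theta)=\int_0^m\lambda(q_{\mu,s})\,ds+\int_m^{\tau(\theta)}\lambda(q_{\theta,s})\,ds,$$

and the second integrand is negative. The maximum is therefore attained exactly when $\tau(\theta)=m=s^*$. Such $\theta$ exist by continuity, and they all give the same polynomial. So $\lambda$ has a unique maximizer on $Y$, and it lies in $D$. By the density theorem, the efficient frontier of $Y$ is exactly $D$.

If $y_\theta$ maximizes $\lambda$, then (8) is positive for all $s<\tau(\theta)$, and so $(b-a)^2>4\nu$ for all these $s$. But at a local maximum $\theta\in(0,1)$ of $\tau$, the intervals $(a,b)$ shrink to $\theta$ as $s\uparrow\tau(\theta)$. Such a point $y_\theta$ is improper. Local maxima of $\tau$ are dense in $[0,1]$, so the improper points are dense in $D$.

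Finally, the maximizers of the functionals in a compact set form a closed set, so the proper points form an $F_\sigma$ set. Its complement in $D$ is dense, so it is meager in $D$.

### Example 4

Concavity cannot be dropped from Theorems 1 and 2. Let $\omega$ be continuous and strictly increasing on $[0,1]$, with $\omega'=0$ almost everywhere. For $f(x)=[x,-\omega(x)]$, the frontier is an arc and every $x\in[0,1]$ is efficient. Every $x\in(0,1)$ with $\omega'(x)=0$ is improper.

## 6. SUMMARY

For a concave vector maximization problem satisfying (H), the family of jointly improvable sets of criteria is locally constant on an open dense part of the efficient frontier. Theorem 1 shows that on this part the scalar problems of Benson and Morin are stable, trade-offs are locally uniformly bounded, and the frontier is a Lipschitz manifold of dimension $p-r$. Theorem 2 shows that improper efficiency can occur only where the frontier is not locally Euclidean.

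Theorem 3 shows that compact subsets of the singular set have lower topological dimension than the frontier, and that the whole singular set does when the frontier is closed. We have not determined whether closedness of the frontier can be dropped from the last assertion. The examples show that the corresponding statement for Hausdorff dimension is false, and that the improper points need not be nowhere dense under a nonpolyhedral order or without concavity.
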